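# Sharp Block-Size Thresholds for Local Determination of the Planar Ising Estimator under Strong Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zalesky's modified algorithm of submodular minimization (MSFM) finds coordinates of a Gibbs estimator by minimizing the energy on small blocks, once with zeros and once with ones outside the block. The values found are substituted and the procedure is repeated at the next level. Neither the necessary block size nor the necessary number of levels was estimated.

We estimate both for the Ising restoration of a planar binary image whose contours occupy a vanishing fraction of the pixels. The noise is Gaussian of fixed variance, the image size tends to infinity, and the smoothing parameter $\beta$ is then taken large. As the block size decreases, the number of levels needed to fix half of the pixels passes through three sharp thresholds. It is one above $16\beta^2$, exponential between $2\beta$ and $16\beta^2$, doubly exponential between $\beta$ and $2\beta$, and infinite below $\beta$. The lower bounds allow blocks of any shape, chosen with knowledge of the data. The matching upper bounds use partitions fixed in advance.

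## 1. Introduction

Gibbs estimators of images minimize energy functions of very many variables. For binary images with the Ising prior, Greig, Porteous and Seheult [8] computed them by network flows. Zalesky [18] proposed to compute them piece by piece. His MSFM rests on the monotone dependence of minimizers of a submodular function on boundary values (see also [16]). A coordinate that equals one in a block surrounded by zeros also equals one in the global minimizer, and symmetrically for zeros. Related tests appear in [9, 13].

Zalesky reports that two or three levels usually suffice, and he doubts that the block sizes can be estimated in general. We ask how far repetition can reduce the blocks in the standard model of image restoration,
$$P(\mathbf x)=\beta\sum_{u\sim v}(x_u-x_v)^2-\sum_v g_vx_v .$$
Here $g_v$ is the true colour $\pm1$ of the pixel $v$ plus Gaussian noise of variance $\sigma^2$.

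Let $T(b)$ be the number of levels needed to fix half of the pixels with blocks of at most $b$ pixels, in the limit of a large image with negligible contours. For fixed $\sigma>0$ and $0<\varepsilon<1/2$ and all large $\beta$ we prove the following.

| Block size | Number of levels | Theorems |
|---|---|---|
| $b\ge(16+\varepsilon)\beta^2$ | $T=1$ | 11 |
| $(2+\varepsilon)\beta\le b\le(16-\varepsilon)\beta^2$ | $\log T=\Theta\big(\beta^2\log(16\beta^2/b)\big)$ | 6, 14 |
| $(1+\varepsilon)\beta\le b\le(2-\varepsilon)\beta$ | $\log\log T=\dfrac{(2\beta-b)^2}{2\sigma^2b}+O(\log\beta)$ | 8, 14 |
| $b\le(1-\varepsilon)\beta$ | $T=\infty$ | 10 |

Thus a few extra levels do not even improve the constant in the block size. Unlimited repetition lowers the size from $16\beta^2$ to $\beta$, and no further. Section 5 shows that $\beta$ is also the threshold at which local minimizers far from the estimator disappear.

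The first two thresholds are geometric. A square pays for its perimeter when its side is $4\beta$, and a new row on a flat side pays for its two ends when its length is $2\beta$, as for the critical droplets of Neves and Schonmann [11]. The third comes from a competition of rare events. Noise sometimes starts a row with a shorter block, and sometimes stops a growing row. The two frequencies cross at $b=\beta$, whatever the variance.

The closest earlier work concerns the random field Ising model at zero temperature. For $b=1$ the MSFM is its single-spin dynamics, which Sabhapandit, Dhar and Shukla [12] related to bootstrap percolation. For weak noise, Ding, Yang and Zhuang [5] located the mean field at which this dynamics flips most spins. The case $b=2$ was simulated in [17]. Ding and Wirth [4] estimated the size at which a single box forgets its boundary values in a centred field. We know of no earlier bounds for repeated steps with growing $b$.

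We borrow the merging of rectangles from Aizenman and Lebowitz [1]. The idea of blocking growth along an oriented percolation path comes from [7, 15].

## 2. The Model and the Modified SFM Algorithm

Let $\Lambda=\{1,\dots,N\}^2$, with edges between nearest neighbours. The image is $\xi\in\{-1,1\}^\Lambda$. The data are $g_v=\xi_v+\sigma\zeta_v$, where the $\zeta_v$ are independent standard normal variables. A sequence of images, one for each $N$, is *regular* if only $o(N^2)$ edges join pixels of different colours.

Identify a Boolean vector with the set $A$ of its ones. Write $g(A)=\sum_{v\in A}g_v$, and let $\partial A$ be the set of edges with exactly one end in $A$. Then
$$P(A)=\beta|\partial A|-g(A).$$
Almost surely all values of $P$ are distinct. The Gibbs estimator is the minimizer $A^*$.

Let $W_t$ and $B_t$ be the sets of pixels fixed to one and to zero after $t$ levels, with $W_0=B_0=\varnothing$. At level $t+1$ the remaining pixels are partitioned into blocks of at most $b$ pixels. For each block $D$, the set $X\subset D$ minimizing $P(W_t\cup X)$ is fixed to one, and the set $X\subset D$ minimizing $P(\Lambda\setminus(B_t\cup X))$ is fixed to zero. The second rule is the first one for the data $-g$.

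**Definition 1.** Given a sequence of images, $T(b)$ is the least $t$ for which some choice of partitions, possibly depending on the data, gives
$$\limsup_{N\to\infty}N^{-2}\,\mathbb E|W_t\cup B_t|\ge 1/2 .$$
If there is no such $t$, then $T(b)=\infty$.

Throughout, $\sigma>0$ and $\varepsilon\in(0,1/2)$ are fixed, $\beta$ is large, and the positive constants $c,C$ depend only on $\sigma$ and $\varepsilon$. The words *a fraction $o(1)$* mean that the upper limit of the expected fraction, as $N\to\infty$, tends to zero as $\beta\to\infty$.

For disjoint sets $S,X$ put
$$\delta_S(X)=|\partial(S\cup X)|-|\partial S|=|\partial X|-2\,\#\{\text{edges between }X\text{ and }S\},$$
so that $P(S\cup X)-P(S)=\beta\delta_S(X)-g(X)$. The number $\delta_S(X)$ depends on $S$ only through the neighbours of $X$. It is nonincreasing in $S$ and additive over the components of $X$.

**Definition 2.** A set $X$ is *forced* by $W$ if
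$$g(Z)>\beta\,\delta_{(W\cup X)\setminus Z}(Z)\qquad\text{for all nonempty }Z\subset X\setminus W.$$
A *move* adds to $W$ a connected forced set of at most $b$ pixels. The set $W$ *yields* $X$ if finitely many moves lead from $W$ to a superset of $X$. A set $S$ is *stable* if $g(X)\le\beta\delta_S(X)$ for every connected $X$ outside $S$ with $|X|\le b$.

A forced set remains forced when $W$ or $g$ increases, and its components are forced. If $|X|\le b$ and $P(W\cup X)<P(W)$, then $W$ yields a pixel of $X\setminus W$. To see this, take an inclusion-minimal minimizer of $P$ between $W$ and $W\cup X$.

**Proposition 3.**

*a) If $W\subset S$ and $X\not\subset S$ is forced by $W$, then $P(S\cup X)<P(S)$. Hence moves never leave a stable set.*

*b) Every $v\in W_t$ is yielded by $\varnothing$ through moves within distance $bt$ of $v$.*

*c) Let the blocks of level $t+1$ be obtained from a partition of $\Lambda$ by deleting the fixed pixels. If a set $X$ forced by $W_t$ lies in one part of this partition, then $X\subset W_{t+1}$.*

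*Proof.* a) For $Z=X\setminus S$ we have $(W\cup X)\setminus Z\subset S$, so $g(Z)>\beta\delta_S(Z)$. The same inequality then holds for a component of $Z$.

b) The components of the block minimizers of level $s$ are forced by $W_{s-1}$. Keep the one containing $v$. With each kept component keep all adjacent components of earlier levels. In the order of levels, the kept components form a sequence of moves. Each is joined to $v$ by a chain of at most $t$ of them.

c) The set $A^*$ is stable, so $W_t\subset A^*$. Symmetrically, $B_t\cap A^*=\varnothing$. By a), $X\subset A^*$, so $X\setminus W_t$ lies in one block. Now apply a) with $S$ equal to the union of $W_t$ and the minimizer of that block. ∎

This proposition reduces all estimates to the field
$$g_v=1+\sigma\zeta_v ,\qquad v\in\mathbb Z^2. \tag{1}$$
For lower bounds, the data of any image satisfy $g\le1+\sigma\zeta$ and $-g\le1-\sigma\zeta$, and raising the field preserves moves. For upper bounds, all but $o(N^2)$ pixels of a regular image have a one-coloured neighbourhood of any prescribed radius. When $t$ does not depend on $N$, the border of $\Lambda$ is irrelevant as well. So in Sections 3 and 4 we use (1), and except in Section 3.3 we take boundaries in $\mathbb Z^2$.

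Distances are measured in the maximum norm. A *segment* is a set of consecutive pixels in a row or column. The *runs* of $A$ are its maximal horizontal segments and its maximal vertical segments, counted separately. Let $r(A)$ be the least number of segments with union $A$. For finite $A\subset\mathbb Z^2$,
$$|\partial A|=2\,\#\{\text{runs of }A\}\ge4\sqrt{|A|}. \tag{2}$$

We use the Gaussian bounds $c(1+z)^{-1}e^{-z^2/2}\le\Pr(\zeta_v>z)\le e^{-z^2/2}$ for $z\ge0$. For $b<2\beta$ put
$$p=\exp\Big(-\frac b{2\sigma^2}\Big),\qquad q=\exp\Big(-\frac{(2\beta-b)^2}{2\sigma^2b}\Big).$$
Up to polynomial factors, these are the probabilities that $b$ pixels have sum at most $0$ and sum above $2\beta$. They satisfy
$$\frac pq=\exp\Big(\frac{2\beta(\beta-b)}{\sigma^2b}\Big). \tag{3}$$

The next standard fact combines domination by product measures [10] with the contour estimate for oriented percolation [6].

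**Lemma 4.** *Let each site of $\mathbb Z^2$ be open with probability at least $1-\eta$, and let sets of sites at distance greater than $4$ have independent states. As $\eta\to0$, the probability that the origin starts an infinite open path with steps $(1,0),(0,1)$ tends to one uniformly. The same holds for the steps $(1,1),(1,-1)$.*

## 3. Lower Bounds on the Number of Levels

The theorems of this section hold for all images and all choices of partitions.

### 3.1 Blocks smaller than $16\beta^2$

A growing set must have nonpositive energy at every scale it passes. Each scale has its own cost in probability.

**Lemma 5.** *Let $Q$ be a square of side at most $\beta^3$, and let $m\ge1$. The probability that there are nonempty sets $A_1,\dots,A_m\subset Q$ with*
$$P(A_j)\le0,\qquad |A_{j+1}|\ge2|A_j|,\qquad |A_m|\le(16-\varepsilon)\beta^2$$
*is at most $e^{-cm\beta^2}$.*

*Proof.* Fix sets of such sizes and put $k_j=|\partial A_j|$. By (2),
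$$|A_j|\le k_j\sqrt{|A_j|}/4\le(1-\varepsilon/32)\beta k_j.$$
So the inequalities $P(A_j)\le0$ imply
$$\sum_j\frac{\zeta(A_j)}{\sqrt{|A_j|}}\ge\frac{\varepsilon\beta s}{32\sigma},\qquad\text{where } s=\sum_j\frac{k_j}{\sqrt{|A_j|}}.$$
The left side is a centred normal variable with variance at most $\sum_{i,j}2^{-|i-j|/2}\le6m$. Also $s\ge4m$ and $s\ge\sum_j k_j/(4\beta)$. The probability is therefore at most
$$e^{-c_1\beta^2s}\le e^{-2c_1m\beta^2}\prod_je^{-c_1\beta k_j/8}$$
for a constant $c_1>0$.

A finite set is determined by its boundary, so at most $(4\beta^6)^k$ subsets of $Q$ have $k$ boundary edges. Since $\sum_{k\ge1}(4\beta^6e^{-c_1\beta/8})^k\le1$, summation over the sets proves the lemma. ∎

**Theorem 6.** *If $b\le(16-\varepsilon)\beta^2$ and $\log t\le c\beta^2\log(16\beta^2/b)$, then $t$ levels fix a fraction $o(1)$ of the pixels.*

*Proof.* Suppose that moves within distance $bt$ of $v$ lead from $\varnothing$ to $v$. Moves do not increase $P$. If $b>\beta^2/4$, the first move is a set as in Lemma 5 with $m=1$.

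If $b\le\beta^2/4$, put $m=\lfloor\log_4(\beta^2/b)\rfloor$. At any moment, the moves made inside one component form a valid sequence by themselves. If no component ever exceeds $\beta^2$ pixels, Lemma 5 with one set applies to the component of $v$.

Otherwise consider the first component that does. It lies within distance $2\beta^2$ of any pixel of its last move. The partial unions of its moves have nonpositive energy and grow by at most $b$ pixels at a time. Among them are sets $A_1,\dots,A_m$ with $4^{j-1}b\le|A_j|<2\cdot4^{j-1}b$.

In both ranges of $b$ we have $m\ge c\log(16\beta^2/b)$, and the probability of reaching $v$ is at most
$$e^{-c\beta^2}+(2bt+1)^2e^{-cm\beta^2}.$$
This is $o(1)$ if the constant in the theorem is small enough. ∎

### 3.2 Blocks smaller than $2\beta$

Call a set $X$ *hot* if $|X|\le b$, its diameter is less than $b$, and $g(X)>2\beta r(X)$. A pixel is *hot* if it belongs to a hot set.

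**Lemma 7.** *If $b\le(2-\varepsilon)\beta$, a pixel is hot with probability at most $16b^3q$.*

*Proof.* At most $(8b^3)^r$ sets with $r(X)=r$ have to be considered. Since $2\beta r-|X|\ge r(2\beta-b)$, each is hot with probability at most $q^{r^2}\le q^r$. Sum over $r\ge1$. ∎

**Theorem 8.** *If $\beta\le b\le(2-\varepsilon)\beta$ and $\log t\le1/(b^7q)$, then $t$ levels fix a fraction $o(1)$ of the pixels.*

*Proof.* Let $Q$ be the square of radius $bt$ about $v$. Regard each hot pixel of $Q$ as a rectangle. While two rectangles are at distance at most $b+1$, replace them by the smallest rectangle containing both. Let $S$ be the union of the final rectangles.

We claim that moves inside $Q$ cannot leave $S$. Let $X\subset Q\setminus S$ be connected with $|X|\le b$. It is adjacent to at most one final rectangle $R$; put $R=\varnothing$ if there is none. Adding $X$ to $R$ does not reduce the number of runs on any line. Every pixel of $X$ lies on a row or a column missing $R$, and the runs on these lines are new. By (2), $\delta_S(X)=\delta_R(X)\ge2r(X)$. As $X$ is not hot, $g(X)\le\beta\delta_S(X)$. The claim follows as in Proposition 3 a).

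It remains to bound $\Pr(v\in S)$. In every rectangle that appears, any $b+1$ consecutive columns contain a hot pixel, and the same holds for rows. Put $k_0=\lfloor1/(b^5q)\rfloor$ and fix a rectangle with longer side $k\le3k_0$. Across this side take $\lfloor k/4b\rfloor$ strips of width $b+1$, at spacing $4b$. They contain hot pixels independently, each with probability at most $(b+1)\cdot3k_0\cdot16b^3q<1/e$. So the rectangle appears with probability at most $e^{-\lfloor k/4b\rfloor}$.

Let $k$ be the longer side of the final rectangle containing $v$. If $k\le b^2$, there is a hot pixel within distance $b^2$ of $v$. If $k>k_0$, some rectangle with longer side in $(k_0,3k_0]$ has appeared, since merging sides $k',k''$ gives at most $k'+k''+b$. Hence
$$\Pr(v\in S)\le Cb^7q+\sum_{k>b^2}2k^3e^{-\lfloor k/4b\rfloor}+(2bt+1)^2(3k_0)^2e^{-\lfloor k_0/4b\rfloor}=o(1).\qquad∎$$

### 3.3 Blocks smaller than $\beta$

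Here we work in $\Lambda$ and build a set that no move can enter. A *trap* is a horizontal segment of $b$ pixels, read from one of its ends, all of whose initial sums of $g$ are nonpositive.

If $b$ numbers have a nonpositive sum, the cyclic shift starting after their largest partial sum has only nonpositive initial sums. So for large $b$ a given directed segment is a trap with probability at least $p/b^2$.

**Lemma 9.** *Let all runs of $U\subset\Lambda$ have more than $b$ pixels. Suppose that:*

1. *$U$ contains no hot pixel;*
2. *every end of a horizontal run of $U$, except in the first or last column of $\Lambda$, starts a trap lying in this run;*
3. *$g(Z)\le\beta$ for every horizontal segment $Z\subset U$ of at most $b$ pixels that meets the first or last column.*

*Then $S=\Lambda\setminus U$ is stable.*

*Proof.* Let $X\subset U$ be connected with $|X|\le b$. In $\delta_S(X)$, edges from $X$ to $U\setminus X$ count $+1$ and edges from $X$ to $S$ count $-1$. Attribute each such edge to the run of $X$ that it prolongs.

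Each run has at least one edge of the first kind, so vertical runs contribute nonnegative amounts. A horizontal run contributes $0$, $1$ or $2$. In the first case it is an initial part of a trap and has sum at most $0$. In the second it meets the first or last column and has sum at most $\beta$. The union of the remaining $r$ horizontal runs is not hot, so it has sum at most $2\beta r$. Adding up gives $g(X)\le\beta\delta_S(X)$. ∎

**Theorem 10.** *If $b\le(1-\varepsilon)\beta$, then $\varnothing$ yields a fraction $o(1)$ of the pixels. Hence the MSFM fixes a fraction $o(1)$, even if the number of levels depends on $N$ and on the data.*

*Proof.* We may take $b=\lfloor(1-\varepsilon)\beta\rfloor$. Put $M=\lceil\beta^5/p\rceil$. Divide the columns into *slabs* of width between $M$ and $2M$, and each slab into $8b+1$ intervals of length at least $M/(10b)$. Divide the rows into *bands* of height $2b$.

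Call the cell $(i,j)$ open if the part of slab $i$ in the bands $j-1,j,j+1$ has the following properties:

- it contains no hot pixel;
- it contains no segment violating condition 3 of Lemma 9;
- each of its rows contains traps of both directions in each of the $8b+1$ intervals.

By Lemma 7, a cell is closed with probability at most
$$Cb^4Mq+Cb^2e^{-(\beta-b)^2/(2\sigma^2b)}+Cb^2(1-p/b^2)^{\lfloor M/10b^2\rfloor}.$$
By (3) this is $o(1)$. Declare a cell open also when its three bands do not lie in $\Lambda$ or its slab does not exist.

Let $v$ be farther than $2b(N/M+3)$ from the top and bottom of $\Lambda$. This excludes a fraction $o(1)$ of the pixels. Apply Lemma 4 to the right and to the left. With probability $1-o(1)$, the cell of $v$ belongs to a sequence of open cells $(i,j_i)$, one in each slab, with $|j_{i+1}-j_i|=1$. By the choice of $v$, all these cells have the three listed properties.

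Build $U$ outwards from the slab of $v$, where it is the band of $v$. In each further slab it must pass from the previous band to the adjacent band $j_i$. To pass upwards, raise its upper border $2b$ times by one row, and then raise its lower border $2b$ times. Passing downwards is symmetric.

Make one of these $4b$ jumps in each even-numbered interval. A jump creates one end of a horizontal run, and we place this end at the start of a trap pointing into the run. The odd intervals make all horizontal runs longer than $b$, and the vertical runs have at least $2b$ pixels.

By Lemma 9, $\Lambda\setminus U$ is stable. Since $v\in U$, the empty set does not yield $v$. ∎

## 4. Partitions That Attain the Bounds

### 4.1 One level

**Theorem 11.** *For regular images and $b\ge(16+\varepsilon)\beta^2$, one level with square blocks fixes all but a fraction $o(1)$ of the pixels.*

*Proof.* Put $\lambda=\sqrt{16+\varepsilon}$ and let $Q$ be a square of side $L=\lfloor\lambda\beta\rfloor$. At most $(4L^2)^k$ sets $X\subset Q$ have $|\partial X|=k$, and each has $|X|\le Lk/4$. Since
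$$\Pr\big(|g(X)-|X||>\beta^{3/4}k\big)\le2e^{-ck\sqrt\beta},$$
with probability $1-o(1)$ all $X\subset Q$ satisfy $|g(X)-|X||\le\beta^{3/4}|\partial X|$.

Let the block minimizer have $u^2L^2$ pixels, where $0\le u\le1$. Comparing it with $Q$ and using (2), we get
$$4\lambda u-\lambda^2u^2\le4\lambda-\lambda^2+o(1).$$
The left side is at least $u(4\lambda-\lambda^2)$, and $4\lambda-\lambda^2<0$. Hence $u\ge1-o(1)$. ∎

### 4.2 Adding a row to a flat side

This subsection is deterministic. It shows that a stopped row is released by the rows that pile up behind its end.

Fix integers $2\le a\le b_0\le b$. A segment is *strong* if it has at most $b_0$ pixels and sum greater than $2\beta$. A set $X$ of diameter at most $a^2$ is called

- *simple* if $|X|=a$ and $r(X)\le2a^{3/4}$;
- *weak* if it is simple and $g(X)\le0$;
- *deep* if $|X|\le a$ and, for some integer $j\ge1$, both $r(X)\le2a^{3/4}+j$ and $g(X)\le-2\beta j$.

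Consider a frame $F=([0,n]\times\{0\})\cup(\{0\}\times[0,K])$, made of a floor and a wall. A *staircase* is a subset of $[1,n]\times[1,K]$ whose rows are initial segments, possibly empty, of nonincreasing lengths.

**Lemma 12.** *Let $Y\subset Y'$ be staircases such that $X=Y'\setminus Y$ is simple, is not weak, and has no deep subset. Then $F\cup Y$ yields a strictly larger staircase by moves inside $X$.*

*Proof.* Take a minimal staircase $Y''$ between $Y$ and $Y'$ with $g(Y''\setminus Y)>0$. We show that $Y''\setminus Y$ is forced.

Let $Z$ be a nonempty subset of it, and put $A=Y''\setminus Z$. Let $j$ be the number of runs of $F\cup A$ that miss $F$. By (2), $\delta_{F\cup A}(Z)=-2j$, so we need $g(Z)>-2\beta j$.

If $j=0$, then $A$ is a staircase, and minimality gives $g(Z)>0$.

Let $j\ge1$. Write $X$ as a union of $r(X)$ segments, with parallel ones disjoint. Each of them meets $Y''$ in an interval. On this interval, two consecutive pieces of $Z$ enclose a run of $F\cup A$ that misses $F$. Therefore $r(Z)\le r(X)+j$. Since $Z$ is not deep, $g(Z)>-2\beta j$. ∎

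**Lemma 13.** *Let $m\ge1$, $K=ma^2$, $M\ge6m^2a^3$ and $R=[1,M]\times[1,K]$. Suppose that inside $R$:*

1. *there is no deep set;*
2. *every horizontal segment of length at least $M/(2m)$ contains a strong segment;*
3. *there are no $m$ pairwise disjoint weak horizontal segments;*
4. *no weak set comes within distance $2a^2$ of a vertical side of $R$, or of another weak set with which it shares at most one pixel.*

*Then $[1,M]\times\{0\}$ yields $[1,M]\times\{1\}$ by moves of at most $b_0$ pixels inside $R$.*

*Proof.* We first build a wall. By condition 3, some interval $J$ of $\lfloor M/m\rfloor$ columns contains no weak horizontal segment of $R$.

Suppose row $y-1$ has been obtained over an interval $J'\subset J$ of length at least $M/(2m)$. A strong segment on top of it adds two boundary edges and so lowers $P$. This yields a pixel of row $y$. Use that pixel as a wall of height one and apply Lemma 12 repeatedly, in both directions, to the next $a$ pixels. We obtain row $y$ over $J'$, except for fewer than $a$ pixels at each end. Since $\lfloor M/m\rfloor-2aK\ge M/(2m)$, this can be done $K$ times. It gives a full column of $R$.

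By symmetry it suffices to complete row $1$ to the right of this column. Take the column as the wall of a frame $F$ whose floor ends at the right side of $R$. Let $Y$ be a maximal staircase yielded by $F$ through the permitted moves. By Lemma 12, every simple set whose addition to $Y$ gives a staircase is weak.

Let $\eta(y)$ be the length of row $y$ of $Y$, with $\eta(0)=n$. Suppose that $\eta(1)<n$. List the rows where $\eta$ drops as $1=y_1<\dots<y_s$, and put $y_{s+1}=K+1$. The $i$-th step has corner, width and height
$$z_i=(\eta(y_i)+1,\,y_i),\qquad w_i=\eta(y_i-1)-\eta(y_i),\qquad h_i=y_{i+1}-y_i .$$

If $w_i\ge a$, the $a$ pixels running right from $z_i$ form a weak segment. By condition 3 there are fewer than $m$ such indices. Call them, together with the index $1$, *anchors*. If $w_1<a$, then $z_1$ is within distance $a$ of a side of $R$. So condition 4 gives the following for every anchor $i$:

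$(*)$ No weak set in $R$ with at most one pixel in row $y_i$ comes within distance $a^2$ of $z_i$.

Let $i$ be an anchor, and let $i'$ be the next anchor, or $s+1$ if there is none. Put $k=\lceil\sqrt{2a}\,\rceil\le a$.

First, $h_j<a$ whenever $i\le j<i'$ and $j\le i+k$. Otherwise take the least offending $j$. The $a$ pixels running up from $z_j$ form a weak set, and $z_j$ is within distance $ka$ of $z_i$. This contradicts $(*)$.

Second, $i'-i\le k$. Otherwise the steps $i+1,\dots,i+k$ all have width and height less than $a$. Extending their rows to length $\eta(y_i)$ would add $k$ rectangles of total area at least $k(k+1)/2\ge a$. Add these pixels row by row from the bottom, left to right, and stop after $a$ of them. The result is a staircase.

The added set has diameter at most $ka$ and is a disjoint union of at most $k+1$ rectangles. A rectangle of area $\alpha$ is a union of at most $\sqrt\alpha$ segments. By the Cauchy–Schwarz inequality, the added set is a union of at most $\sqrt{(k+1)a}\le2a^{3/4}$ segments. It is thus simple, and hence weak. It contains $z_{i+1}$ and lies above row $y_i$, contradicting $(*)$.

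There are at most $m$ anchors, so $K=\sum_jh_j<mka\le K$. This contradiction shows that $\eta(1)=n$. ∎

### 4.3 Many levels

**Theorem 14.** *For regular images there are partitions, independent of the data, that fix all but a fraction $o(1)$ of the pixels in $t$ levels, where*

*a) $\log t\le C\beta^2\log(16\beta^2/b)$ if $(2+\varepsilon)\beta\le b\le(16-\varepsilon)\beta^2$;*

*b) $\log t\le C\beta^8/q$ if $(1+\varepsilon)\beta\le b\le(2-\varepsilon)\beta$.*

*Proof.* Put $L=\lfloor\sqrt b\rfloor$ and choose the parameters of Lemma 13 as follows:
$$\text{a)}\quad b_0=\lceil(2+\varepsilon)\beta\rceil,\quad a=\lfloor\beta^{1/4}\rfloor,\quad m=1,\quad M=\lceil8\beta\rceil;$$
$$\text{b)}\quad b_0=a=m=b,\quad M=\lceil\beta^6/q\rceil .$$

*The partitions.* Let $D$ be a connected set of at most $b_0$ pixels or an $L\times L$ square. Its translates by $b\mathbb Z^2$, completed by single pixels, form a partition. There are $e^{O(\beta)}$ such partitions, and we use them cyclically. By Proposition 3 c), any sequence of $s$ moves of these shapes is carried out within $se^{O(\beta)}$ levels.

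*Good boxes.* Tile the plane by $M\times M$ boxes. Each row or column of a box is a long side of two $M\times K$ rectangles. Call the box *good* if all these $4M$ rectangles satisfy the conditions of Lemma 13, suitably rotated. Goodness depends only on the box and its four neighbours. A good box is yielded by any one of its rows, and also by any neighbouring box. We show that a box is good with probability $1-o(1)$.

A given pixel lies in at most $(18a^5)^r$ sets $X$ with $|X|\le a$, diameter at most $a^2$ and $r(X)\le r$. In particular it lies in $e^{o(a)}$ simple sets, each of which is weak with probability at most $e^{-a/(2\sigma^2)}$.

Since $(2\beta j+|X|)^2\ge8\beta j|X|$, we have $\Pr(g(X)\le-2\beta j)\le e^{-4\beta j/\sigma^2}$. So a given pixel lies in a deep set with probability at most $e^{-4\beta/\sigma^2+o(\beta)}$. In both cases $M^2\le e^{\beta/\sigma^2+o(\beta)}$, which settles condition 1.

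In case a), with probability $1-o(1)$ the five boxes contain no weak set, and all their segments of length $b_0$ are strong. This settles the other conditions.

In case b), formula (3) gives $Mp\le e^{-c\beta}$. We check the remaining conditions in turn.

- *Condition 2.* A segment of length $b$ is strong with probability at least $q/b$. So the condition fails with probability at most $CM^2(1-q/b)^{\lfloor M/2b^2\rfloor}=o(1)$.
- *Condition 3.* Disjoint segments are independent, so it fails with probability at most $4M(MKp)^m=o(1)$.
- *Condition 4.* The short sides of all the rectangles lie along four lines. A weak set occurs near them with probability at most $Mpe^{o(\beta)}=o(1)$. If two simple sets $X,X'$ share at most one pixel, then $g(X)+g(X')$ has mean $2b$ and variance at most $(2b+2)\sigma^2$. Both are therefore weak with probability at most $Cp^2$. A close pair occurs with probability at most $(Mp)^2e^{o(\beta)}=o(1)$.

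*Seeds.* Give a box the coordinates $[1,M]^2$. We define an event, of probability $\pi=o(1)$, on which $\varnothing$ yields its bottom row.

In case b), require $g_v>4\beta$ throughout that row. Each of its pixels is then forced by $\varnothing$, and $\log(1/\pi)\le C\beta^2M$.

In case a), require $g_{(x,y)}>10\beta/\max(x,y,L)$ throughout the box. Then
$$\log(1/\pi)\le C\beta^2\sum_{x,y\le M}\max(x,y,L)^{-2}\le C\beta^2\log(16\beta^2/b).$$
The square $Q=[1,L]^2$ is forced by $\varnothing$, because (2) gives $\delta_{Q\setminus Z}(Z)\le4|Z|/L$ for $Z\subset Q$.

Suppose $[1,l-1]^2$ has been obtained, where $L<l\le M$. Any $\min(l-1,b_0)\ge l/5$ consecutive pixels on top of it form a strong segment, so one of them is yielded. The other pixels on top of it follow one at a time, since each has a positive field and two neighbours already obtained. Column $l$ is added in the same way. Thus $\varnothing$ yields the whole box.

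*Joining a pixel to a seed.* Write the law of the field in a box as $\mu=\pi\mu_1+(1-\pi)\mu_0$, where $\mu_1$ is conditioned on the seed event and $\mu_0$ on its complement. The seed event bounds independent coordinates from below. So $\mu_1$ stochastically dominates $\mu$, and hence also $\mu_0$.

By Strassen's theorem [14], stochastically ordered laws admit an ordered coupling. We may therefore construct the field as follows. Sample $g'$ from $\mu_0$ independently in each box. Independently of $g'$, mark each box with probability $\pi$. Put $g=g'$ in unmarked boxes, and take $g\ge g'$ with law $\mu_1$ in marked ones.

On five boxes the laws of $g$ and $g'$ differ by at most $5\pi$ in total variation. So a box is good for $g'$ with probability $1-o(1)$. By Lemma 4, with probability $1-o(1)$ the box of a given pixel $v$ starts a path of $\lceil\beta/\pi\rceil$ distinct boxes that are good for $g'$. Choose this path using $g'$ alone. One of its boxes is then marked with probability at least $1-e^{-\beta}$.

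Moves for $g'$ are moves for $g$. Hence $\varnothing$ yields the marked box, and then every box of the path. Omitting moves that add nothing, we reach $v$ in at most $5M^2\lceil\beta/\pi\rceil$ moves, all within a distance independent of $N$. So $t=e^{O(\beta)}/\pi$ levels suffice, which gives both bounds. ∎

## 5. Local Minimizers of the Energy

Theorems 6, 8, 10, 11 and 14 together prove the table in the Introduction. The lowest threshold also has a meaning independent of the MSFM.

Call $A$ a *$b$-local minimizer* if changing at most $b$ pixels cannot lower $P(A)$. These are the stopping points of iterated conditional modes [3] for $b=1$, and of the Lazy Flipper [2] with search depth $b$.

**Corollary 15.**

*a) If $b\le(1-\varepsilon)\beta$, then for any images there is a $b$-local minimizer with a fraction $o(1)$ of ones, and another with a fraction $o(1)$ of zeros.*

*b) If $b\ge(1+\varepsilon)\beta$ and the images are regular, then all $b$-local minimizers agree with $A^*$ outside a common set containing a fraction $o(1)$ of the pixels.*

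*Proof.* a) Let $S$ be the set of all pixels yielded by $\varnothing$. It is stable by the remarks after Definition 2, and it contains a fraction $o(1)$ of the pixels by Theorem 10. Let $A$ minimize $P$ over the subsets of $S$. If $A'$ differs from $A$ in at most $b$ pixels, then submodularity and stability give
$$P(A')\ge P(A'\cap S)+P(A'\cup S)-P(S)\ge P(A).$$
The second minimizer is obtained by exchanging the colours.

b) Apply Theorem 14 b) with blocks of size $\lceil(1+\varepsilon)\beta\rceil$. Every $b$-local minimizer is stable, so it contains $W_t$. Symmetrically, it misses $B_t$. ∎

The results do not cover block sizes within a factor $1+o(1)$ of the three thresholds, moderate values of $\beta$, or three-dimensional images.
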